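# Exact Inference Below Treewidth: The Binary Width of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary width was introduced by Shpitser, Richardson and Robins as a mixed graph counterpart of treewidth. We ask what it measures on an ordinary directed acyclic graph (DAG). We show that for a single outcome it never exceeds treewidth, and can be exponentially smaller. In particular, there are planar DAGs with $n$ vertices, one sink and treewidth $\Omega(\sqrt n)$ in which the distribution of the sink can be computed in polynomial time, for all binary probability tables. We then find the quantity that replaces treewidth for exact prediction in dynamic Bayesian networks with lagged edges and shared noise. It is the number $N$ of Möbius parameters of the latent projection onto the last time slice. For binary networks of bounded degree, prediction takes time $N^{O(1)}$ and, under standard hypotheses, cannot be done in time $N^{o(1)}$, up to polynomial factors. When variables interact only through shared noise along a graph of bounded treewidth, the optimal exponent of $N$ is exactly one.

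## 1 Introduction

Variable elimination computes marginal and interventional probabilities in a Bayesian network in time exponential in treewidth. There are strong reasons to think this dependence is unavoidable. Conditional lower bounds are known for Bayesian networks with unrestricted state spaces [11], and for binary undirected models on any planar family of unbounded treewidth [3]. Exact methods that do better exploit special probability tables, such as noisy-or [7], functional [4] or absorbing [15] ones. In dynamic networks even sparse interactions produce large treewidth, which is a standard reason for turning to approximation [2].

The **EID** algorithm of Shpitser, Richardson and Robins [14] eliminates variables in a different way. It represents each intermediate distribution by a latent projection and its Möbius parameters, and its cost is exponential in a quantity called binary width. The algorithm was designed for causal models with unspecified latent variables. However, it can also be run on a fully specified DAG, where it competes directly with variable elimination. To our knowledge the two widths have not been compared.

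We show that binary width can be logarithmic in treewidth. The resulting gain requires no assumption on the tables, and it remains after all non-ancestors of the outcome are removed. It comes from marginal independences, which a latent projection records and a moral graph discards.

We also show that in dynamic networks this method is essentially optimal. The lower bounds apply to every bounded-degree pattern of interactions in the classes we study. They show that the dimension of a mixed graph model measures the cost of inference even when all hidden noise variables are binary and have known distributions.

Section 2 fixes terminology. Section 3 gives a division-free form of **EID** for DAGs and compares the two widths. Section 4 bounds the cost of this algorithm on dynamic networks. Section 5 proves the lower bounds and works through an example. Section 6 discusses the scope of the results.

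## 2 Notation and Basic Concepts

Let $\mathcal G$ be a DAG on a set $V$ of $n$ vertices. The variable at $v$ takes values in $\{0,\dots,r_v-1\}$, where $r_v\ge2$, and has a rational conditional probability table $\theta_v$. We wish to compute $P(X_Y=y)$ for an outcome set $Y$, and we assume that every vertex is an ancestor of $Y$. An intervention replaces some tables by point masses, so queries $P(y\mid do(x))$ are included.

We write $tw(\mathcal G)$ for the treewidth of the moral graph and $L$ for the length of the input. Logarithms are to base two. Connected sets are always nonempty.

### 2.1 Latent Projections and Intrinsic Sets

Let $Y\subseteq R\subseteq V$. For $z\notin R$, let $C(z)$ be the set of vertices of $R$ reached from $z$ by a directed path with no other vertex in $R$. This set is nonempty. The *latent projection* $\mathcal G(R)$ has vertex set $R$ and two kinds of edges:

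- $u\to v$, if $\mathcal G$ has a directed path from $u$ to $v$ with interior outside $R$;
- $u\leftrightarrow v$, if $u\ne v$ and both lie in some $C(z)$.

A *district* is a component of the bidirected part. We write $Pa_R(S)$ for the set of parents in $\mathcal G(R)$ of vertices of $S$. It may intersect $S$.

The *closure* of a $\leftrightarrow$-connected set $S$ is the union of all $\leftrightarrow$-connected sets $F\supseteq S$ in which every vertex has a directed path to $S$ within $F$. A set is *intrinsic* if it equals its closure. This restates Definition 4 of [14]. Closures and districts are intrinsic. An intrinsic set $I$ has *head* $I\setminus Pa_R(I)$ and *tail* $Pa_R(I)$. In a binary model it carries one parameter for each assignment to its tail [6, 14].

### 2.2 Binary Width

**Definition 1 ([14])** *The width of the step which eliminates $x$ from $R$, leaving $R'=R\setminus\{x\}$, is $\log M$, where*
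$$M=\sum_I 2^{|Pa_{R'}(I)|}$$
*and $I$ ranges over the intrinsic sets of $\mathcal G(R')$ with $x\in Pa_R(I)$. The width of an elimination order for $V\setminus Y$ is the largest width of its steps. The binary width $bw(\mathcal G)$ is the least width of such an order.*

If $S$ has closure $I$, then $S$ contains the head of $I$. Hence

$$\text{at most }2^{|Pa_{R'}(I)|}\text{ sets have closure }I\text{ in }\mathcal G(R').\tag{1}$$

## 3 Elimination by Latent Projection in a DAG

We use a variant of the elimination step in [14]. Since the whole DAG is known, we can index parameters by connected sets, avoid division, and allow any finite state spaces.

Write $X_v=f_v(X_{Pa(v)},\varepsilon_v)$ with independent errors $\varepsilon_v$. For an assignment $a$ to $R$, define $F^R_v(a)$ recursively by evaluating $f_v$ with each parent $u$ set to $a_u$ if $u\in R$, and to $F_u^R(a)$ otherwise. A *pattern* $\alpha$ assigns a nonzero value to each vertex of a set $S\subseteq R$, called its *support*. Define
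$$m_R(\alpha,a)=P\big(F_s^R(a)=\alpha_s\text{ for all }s\in S\big).$$
This depends on $a$ only through $Pa_R(S)$. When $x$ is the vertex being eliminated, $a^j$ and $\alpha^j$ denote the extensions of $a$ and $\alpha$ that give $x$ the value $j$. The algorithm is shown in Fig. 1.

---

function **eliminate**$(\mathcal G,\theta,y,\pi)$

INPUT: a DAG, its tables, an assignment $y$ to $Y$, and an order $\pi$ on $V\setminus Y$.

OUTPUT: $P(X_Y=y)$.

1. Relabel states so that $y$ has no zero entry. Let $R=V$. The values of $m_V$ on singleton supports are entries of $\theta$.
2. For each $x$ in the order $\pi$, let $R'=R\setminus\{x\}$. For each $\leftrightarrow$-connected set $S$ of $\mathcal G(R')$ with $x\in Pa_R(S)$, each pattern $\alpha$ with support $S$, and each assignment $a$ to $Pa_{R'}(S)$, store
$$m_{R'}(\alpha,a)=m_R(\alpha,a^0)+\sum_{j\ge1}\big[m_R(\alpha^j,a^j)-m_R(\alpha^j,a^0)\big].\tag{2}$$
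Keep the entries of the other connected subsets of $R'$, and set $R\leftarrow R'$.
3. Return $m_Y(y,y)$.

Figure 1: Elimination by latent projection. A pattern with disconnected support is evaluated as the product of the entries of its components.

---

### 3.1 Soundness

**Lemma 1** *The function **eliminate** returns $P(X_Y=y)$.*

*Proof:* The variable $F^R_s(a)$ is a function of $\varepsilon_s$ and of those $\varepsilon_z$ with $s\in C(z)$. Distinct $\leftrightarrow$-components of a support therefore use disjoint sets of errors, and $m_R$ factorizes over them. This is the district factorization of Tian and Pearl [16].

The variable $F_x^R(a^j)$ does not depend on $j$. On the event that it equals $j$, induction along a topological order gives $F_s^{R'}(a)=F_s^R(a^j)$ for all $s$. Sum over $j$, and write the indicator of $j=0$ as one minus the other indicators. This gives (2).

Every new bidirected edge has an endpoint that is a child of $x$ in $\mathcal G(R)$. So a connected set containing no such child was already connected, and its entries do not change. Finally, $X_Y=y$ holds exactly when $F_v^Y(y)=y_v$ for all $v\in Y$, again by induction. □

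### 3.2 Complexity Analysis

The number of entries computed in one step is
$$E=\sum_S\ \prod_{s\in S}(r_s-1)\prod_{u\in Pa_{R'}(S)}r_u,$$
where $S$ ranges as in line 2.

**Theorem 1** *The function **eliminate** takes time $L^{O(1)}\max E$, the maximum being over its steps. For binary variables, each step satisfies $M\le E\le M^2$.*

*Proof:* The sets $S$ can be listed in polynomial time per set, by starting from the children of $x$ and adding one vertex at a time. Every entry is a probability in a network whose tables consist of rows of the original tables, so it has polynomial bit length.

Intrinsic sets are connected, so $M\le E$. Grouping the sets $S$ by closure and using (1) gives $E\le\sum_I4^{|Pa_{R'}(I)|}\le M^2$. □

### 3.3 Comparison with Treewidth

**Theorem 2** *If $Y$ is a single vertex and $n\ge2$, then*
$$bw(\mathcal G)\le tw(\mathcal G)\le 2^{bw(\mathcal G)}+bw(\mathcal G).$$

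*Proof:* Consider the step that eliminates $x$, and define the sets $C(z)$ relative to $R'$. Let $Z$ be the component of $x$ in the moral graph restricted to $V\setminus R'$. In ordinary elimination with the same order, the degree $d$ of $x$ at this step is the number of moral neighbors of $Z$ outside $Z$.

If eliminated vertices $z,z'$ are morally adjacent, then $C(z)$ meets $C(z')$. Conversely, if these sets meet, then $z$ and $z'$ lie in the same component, since the last eliminated vertices on the two directed paths have a common child. Thus $D=\bigcup_{z\in Z}C(z)$ is the district containing the children of $x$. The neighbors of $Z$ are its children, parents and co-parents in $R'$. Hence $d=|D\cup Pa_{R'}(D)|$.

The number $M$ counts pairs $(I,J)$ with $I$ as in Definition 1 and $J\subseteq Pa_{R'}(I)$. Map such a pair to the set $A=\mathrm{head}(I)\cup J\subseteq D\cup Pa_{R'}(D)$. Suppose $(I',J')$ has the same image. The topologically last vertex of $A$ lies in both heads, so $I\cup I'$ is connected. Every vertex of $I'$ has a directed path within $I'$ to $\mathrm{head}(I')\subseteq I\cup Pa_{R'}(I)$, and hence one within $I\cup I'$ to $I$. As $I$ is intrinsic, $I'\subseteq I$. By symmetry $I=I'$, and then $J=J'$. Therefore $M\le2^d$.

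The term $I=D$ gives $M\ge2^{|Pa_{R'}(D)|}$. At least $|D|$ connected subsets of $D$ contain a given child of $x$, so (1) gives $M\ge|D|$. Altogether,
$$\log M\le d\le M+\log M.$$
A chordal graph has a perfect elimination order ending at any prescribed vertex. So $tw(\mathcal G)$ is the minimum of $\max d$ over orders ending at $Y$, and the result follows. □

We next show that the exponential gap allowed by this theorem does occur.

## 4 Dynamic Networks

### 4.1 Templates and Their Dimension

**Definition 2** *A template consists of a set $W$ of $k\ge2$ units with state counts $r_v$, a set of lag edges $u\to v$ between distinct units, and a list of shocks, each a set of at least two units. Lag edges may form cycles.*

*The network $\mathcal G_T$ has variables $X_{v,t}$ for $0\le t\le T$, and a binary root $U_{e,t}$ for each shock $e$ and $1\le t\le T$. For $t\ge1$, the parents of $X_{v,t}$ are*

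- *$X_{v,t-1}$;*
- *$X_{u,t-1}$ for each lag edge $u\to v$;*
- *$U_{e,t}$ for each shock $e\ni v$.*

The tables are arbitrary and may change with $t$, as they do under a time-varying treatment. *Prediction* is the task of computing $P(X_{Y,T}=y)$ for a set $Y$ of units specified with the template. We assume that every unit is an ancestor of $Y$ under lag edges, each unit being its own ancestor. Other units can be deleted.

The *skeleton* joins two units if they share a lag edge or a shock. We assume it is connected, since distinct components are independent. A constant $\Delta$ bounds its degrees, the number of shocks at a unit, and all $r_v$. We study *binary templates*, where every $r_v=2$, and *panel templates*, which have no lag edges.

Variable elimination is expensive for every template:
$$tw(\mathcal G_T)\ge k-1\qquad\text{for }T\ge2k.\tag{3}$$
To see this, take as columns the $k$ chains $X_{v,\cdot}$. Take as row $i$, for $1\le i\le k$, the slices $2i-1$ and $2i$ together with the shocks at time $2i$. The unions of a row and a column are connected and pairwise intersecting, and fewer than $k$ vertices cannot meet them all. Such a family forces treewidth at least $k-1$ [13].

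**Definition 3** *Let $\mathcal H$ be the graph on $W$ in which two units are adjacent if they have a common ancestor, or have ancestors that share a shock. The dimension of the template is*
$$N=\sum_{S\text{ connected in }\mathcal H}\ \prod_{v\in S}(r_v-1).$$

For $T\ge k$, the latent projection of $\mathcal G_T$ onto its last slice is $\mathcal H$, with all edges bidirected. The number $N$ counts the Möbius parameters of that graph [5, 6].

In each strongly connected component of the lag edges that has no outgoing edge, choose one unit of $Y$. Call the chosen units *keepers* and all other units *cells*. Let $\rho$ be the number of cells, and let $\Lambda$ be the set of units incident to a lag edge.

**Lemma 2** *We have $|\Lambda|\le(\Delta+1)\rho$ and $\rho\le\log N$.*

*Proof:* No lag edge joins two keepers, which gives the first bound. Map each unit to a keeper that it can reach. Adjacent units of $\mathcal H$ have equal or adjacent images, so the keepers are connected in $\mathcal H$. Each cell is adjacent to its image. Hence the keepers together with any set of cells form a connected set. □

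### 4.2 The Cost of Prediction

Let $p$ be the pathwidth of $\mathcal H$. Equivalently, $p$ is the least number such that, in some ordering of $W$, every initial segment has at most $p$ neighbors outside it [10]. We always have $p\le\log N$. Indeed, take any ordering whose initial segments are connected. A segment stays connected when any subset of its neighbors is added.

**Theorem 3** *For any horizon $T$, prediction can be done in time*

1. *$2^{\Delta(p+1)}N\,L^{O(1)}$ for a panel template, given an ordering attaining $p$;*
2. *$N^{O(\Delta^2)}L^{O(1)}$ for a binary template.*

*Proof:* Order the units $v_1,\dots,v_k$. In the second case use connected initial segments, and read $\log N$ for $p$ below. For $t=1,\dots,T$, and within each $t$ for $i=1,\dots,k$, eliminate $X_{v_i,t-1}$ and then each $U_{e,t}$ whose last unit is $v_i$. The last slice has no children, so each of its marginal probabilities is a product of entries of the final table, after relabeling states as in line 1.

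Consider any step in stage $(t,i)$. The eliminated set contains all its ancestors. Every set $S$ in line 2 consists of vertices with an eliminated parent, and these lie among
$$\{X_{v,t}:v\le v_i\text{ or }v\in\Lambda\}\ \cup\ \{X_{v,t-1}:v>v_i\}.$$
Two of these vertices joined by a bidirected edge belong to equal or $\mathcal H$-adjacent units. So the units of $S$ form a connected set of $\mathcal H$, and each such set arises from at most $3^{|\Lambda|}$ sets $S$.

Each remaining parent of these vertices is of one of three kinds:

- $X_{u,t-1}$ with $u\in\Lambda$;
- a shock at time $t$ containing a unit of $\Lambda$;
- a shock at time $t$ containing both a unit $\le v_i$ and a unit $\ge v_i$.

A shock of the third kind contains $v_i$ or an outside neighbor of $\{v_1,\dots,v_i\}$, so there are at most $\Delta(p+1)$ of them. In both cases of the theorem all these parents are binary. Therefore
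$$E\le 3^{|\Lambda|}\,2^{(\Delta+1)|\Lambda|+\Delta(p+1)}\,N.\tag{4}$$
For panel templates $\Lambda$ is empty. For binary templates we apply Lemma 2. Theorem 1 completes the proof. □

**Corollary 1** *For every $k\ge2$ there is a planar DAG with $O(k^2)$ vertices, one sink and in-degree at most three, whose treewidth is at least $k-1$ and whose binary width is at most $2\log k+O(1)$. The distribution of its sink is computable in polynomial time for all binary tables.*

*Proof:* Take the binary panel template with shocks $\{i,i+1\}$ for $1\le i<k$, and let $T=2k$. Add a chain $O_1\to\cdots\to O_k$ and edges $X_{i,T}\to O_i$. The graph is planar, its only sink is $O_k$, and (3) bounds its treewidth.

Here $p=1$ and $N=k(k+1)/2$, so (4) gives $E=O(k^2)$ until the last slice is reached. Continue in the order $X_{1,T},X_{2,T},O_1,X_{3,T},O_2,\dots$. At each of these steps the affected district is a path with at most one parent. So $M\le E=O(k^2)$ throughout. □

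By Theorem 2, binary width cannot be of smaller order than the logarithm of treewidth.

## 5 Lower Bounds for Prediction

### 5.1 Signed Tables

A *signed table* has rational entries, possibly negative, and rows summing to one. The *value* of a query is the usual sum of products of entries. The following is an instance of reduction by interpolation [17].

**Lemma 3** *The value of a query with signed tables is computable in polynomial time from $n+1$ queries on the same DAG with strictly positive tables.*

*Proof:* Let $\theta^*$ be the uniform tables. The value at $\theta^*+\lambda(\theta-\theta^*)$ is a polynomial in $\lambda$ of degree at most $n$. These tables are positive for small $|\lambda|$. Evaluate at $n+1$ such points of polynomial bit length, and interpolate to $\lambda=1$. □

From now on we use signed tables, and view a time step as a linear map on signed measures. A unit keeps its value in a step unless we say otherwise. Let $\delta_j$ be the point mass at $j$, and put $\eta_0=\delta_0$ and $\eta_j=\delta_j-\delta_0$ for $j\ge1$.

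We say that a unit *multiplies by* $\varphi_j$ if state $0$ is absorbing, while state $j\ge1$ is kept with weight $\varphi_j$ and sent to $0$ with weight $1-\varphi_j$. The number $\varphi_j$ may depend on the unit's other parents. This operation fixes $\eta_0$ and sends $\eta_j$ to $\varphi_j\eta_j$.

The vector $\sum_j\eta_j$ has mass one, so it is an allowed initial table. Also, an additional last step lets the query apply any linear functional to each unit of $Y$, because the entries $\theta(y_v\mid\cdot)$ can be chosen freely.

### 5.2 Panel Templates

The next reduction uses pairwise independent hashing, as in [18], to encode truth assignments as connected patterns.

**Theorem 4** *Fix $w$. There is a randomized polynomial-time procedure with the following property. Given any panel template and a $w$-CNF formula with $s\le\log(N/k)$ variables, it makes prediction queries on that template only. It rejects unsatisfiable formulas, and accepts satisfiable ones with probability at least $1/2$.*

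*Proof:* Start each unit at $\sum_j\eta_j$, and finish with the functional that equals one on every $\eta_j$. In between, units only multiply. The value is then a sum over all patterns $\alpha$ on subsets of $W$. Each step multiplies the weight of a pattern with support $S$ by the average of $\prod_{v\in S}\varphi_{v,\alpha_v}$ over the shocks.

Choose numbers $f_{v,j}(0)$ and $f_{v,j}(1)$, and consider the following pair of steps.

- In the first, the shocks are uniform. Unit $v$ multiplies by $f_{v,j}(\sigma)$ if all its shocks equal $\sigma$, and by zero if they disagree.
- In the second, each shock has weight $2$ on the value $1$ and weight $-1$ on the value $0$. Unit $v$ multiplies by the indicator that all its shocks equal $1$.

Suppose $d$ shocks meet $S$. Each meets exactly one component of $S$, and in the first step all shocks meeting a component must agree. The factor $2^{-d}$ from the first step cancels the factor $2^d$ from the second. So the pair multiplies the weight of $\alpha$ by
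$$\prod_{S'\text{ component of }S}\Big(\prod_{v\in S'}f_{v,\alpha_v}(0)+\prod_{v\in S'}f_{v,\alpha_v}(1)\Big).\tag{5}$$

Fix a unit $v_0$, and let $\mathcal C$ be the set of patterns whose support is connected and contains $v_0$. For some choice of $v_0$ we have $|\mathcal C|\ge N/k\ge2^s$. The procedure tries every choice.

For each $u\ne v_0$, apply (5) with $f_{u,j}(1)=-1$, $f_{v_0,j}(1)=0$, and all other numbers equal to one. A component containing $v_0$ contributes one. A component containing $u$ but not $v_0$ contributes zero. Only the empty pattern and the patterns of $\mathcal C$ survive, each with weight one.

Now draw independent uniform vectors $\beta,\beta_{v,j}\in\mathbb F_2^s$, and let
$$h(\alpha)=\beta+\sum_{v\in S}\beta_{v,\alpha_v}.$$
Let $\nu(\alpha)$ be the number of clauses violated by $h(\alpha)$. Expand the indicator that a clause is violated as a product of factors $(1\pm(-1)^{h_i})/2$. This writes $2^w\nu$ as a sum of $2^w$ terms per clause, each of the form
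$$\chi(\alpha)=\pm\prod_{v\in S}\xi_{v,\alpha_v},\qquad \xi_{v,j}\in\{-1,1\}.$$
Put $B=\prod_vr_v$, so that $B>|\mathcal C|$. On $\mathcal C$, the factor
$$B^{-\chi}=\tfrac12(B^{-1}+B)+\tfrac12(B^{-1}-B)\chi$$
has the form (5), with both coefficients absorbed at $v_0$. Applying all these factors gives the value
$$1+\sum_{\alpha\in\mathcal C}B^{-2^w\nu(\alpha)}.$$
This is at least $2$ exactly when some $h(\alpha)$ satisfies the formula. We compute it by Lemma 3, and accept in that case.

The vectors $h(\alpha)$ are uniform and pairwise independent. If $|\mathcal C|\ge2^s$, the number of them equal to a given satisfying assignment has mean $\mu\ge1$ and variance at most $\mu$. It is therefore positive with probability at least $\mu^2/(\mu^2+\mu)\ge1/2$. □

### 5.3 Binary Templates

Lag edges require a different construction, since a single cell may have to both store a bit and relay information. Discard the lag edges that leave keepers, and let $\mathcal H_0$ be the remaining skeleton. A discarded edge $u\to v$ lies within the strongly connected component of $u$, and a shortest directed path from $v$ back to $u$ survives. Thus $\mathcal H_0$ is connected.

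Keepers will start at $\eta_0+\eta_1$. Until the last step they only multiply, and no other unit reads them. We write $z_v\in\{0,1\}$ for the index of the basis vector $\eta_{z_v}$ at a keeper, and $z_c$ for the ordinary value of a cell $c$.

A keeper is *free* if its final functional is one on both $\eta_0$ and $\eta_1$. It is *held* if the functional is zero on $\eta_0$ and one on $\eta_1$. Cells are summed out at the end. The value is thus a sum over the bits of the free keepers and the histories of the cells, with $z_v=1$ at held keepers. Every keeper adjacent to a cell in $\mathcal H_0$ will be held.

A *route* is a path in $\mathcal H_0$ whose edges are represented by surviving lag edges or by pairwise distinct shocks. Every chordless path is a route.

**Lemma 4** *Each of the following can be carried out in $O(k)$ time steps, with no other effect.*

1. *Apply any rational $2\times2$ matrix to a cell.*
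2. *For a route $v_0,\dots,v_j$ whose interior consists of keepers, multiply the weight by $1+\lambda z_{v_0}\cdots z_{v_j}$, for any rational $\lambda$.*
3. *If in addition $v_j$ is a cell and $j\ge1$, add $z_{v_0}\cdots z_{v_{j-1}}$ to it modulo two.*

*Proof:* For (1), take a directed path from the cell $c_0$ through cells $c_1,\dots,c_l$ to a keeper, which is held. Add each of $c_0,\dots,c_{l-1}$ to the next cell in turn, modulo two, so that $c_l$ holds the sum of all their bits. Let the keeper multiply by $(-1)^{z_{c_l}}$, and undo the additions. If $l\ge1$, repeat this starting from $c_1$. The net effect is the matrix $\mathrm{diag}(1,-1)$ on $c_0$.

Describe a measure $(a_0,a_1)$ on $c_0$ by the coordinates $(a_0+a_1,\,a_0-a_1)$. The matrix just obtained exchanges these coordinates. Signed tables give every linear map that preserves the first coordinate. Together they give all elementary row operations, including multiplication by zero, and hence any matrix as a product of boundedly many factors.

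For (2), the case $j=0$ is immediate. Otherwise assign a variable to each edge of the route. For a shock, use its value, made uniform and coded as $\pm1$. A lag edge must leave a cell at an end of the route. For such an edge use the value of that cell, which is left unchanged.

Every other unit of the route multiplies by one plus the product of the variables on its route edges, with the coefficient $\lambda$ placed before the product at one such unit. If a cell is to multiply, we first use (1) to send $\delta_0,\delta_1$ to $\eta_0,\eta_1$, and afterwards send them back. Expand the product of the factors and average over the shocks. Each shock occurs at exactly two consecutive multiplying units. So only the constant term and the term using every multiplying unit survive. The latter is present exactly when all those units have $z=1$. This gives the stated factor.

For (3), conjugate (2), with $\lambda=-2$, by the matrix $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ on $v_j$. This is the usual conversion of a controlled sign into a controlled negation [12]. □

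In particular, three additions exchange the bits of two cells joined by a route of held keepers. Repeating this moves a bit along any route whose keepers are held.

**Definition 4** *A fringe consists of a connected set of $\mathcal H_0$, called its core, and disjoint paths $Q_1,\dots,Q_l$ outside the core, such that:*

- *the paths consist of keepers that are not adjacent to cells;*
- *each path is a route;*
- *any two nonempty initial segments of different paths can be joined at their first vertices, using only core vertices, to form a route.*

*Its capacity is $\sum_i\lfloor\log(|Q_i|+1)\rfloor$. Let $g$ be the maximum of $\rho$ and the capacities of all fringes.*

**Lemma 5** *The independence number of any graph with at most $g$ vertices can be computed in polynomial time from prediction queries on the template, given a fringe of maximum capacity.*

*Proof:* The independence number is the maximum over bit vectors $b$ of
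$$\Psi(b)=\sum_ib_i-\sum_{ij\text{ an edge}}b_ib_j.$$
Let $B=2^{k+1}$. It suffices to compute a sum of at most $2^k$ terms $B^{\Psi(b)}$ in which every $b$ occurs, since such a sum determines $\max\Psi$.

Suppose first that $g=\rho$. Hold all keepers, put each cell in the state $\delta_0+\delta_1$, and store $b$ in the cells. Apply the factors $B^{b_i}$ directly. To apply $B^{-b_ib_j}$, move $b_i$ along a shortest path to the last cell before the one storing $b_j$. Use Lemma 4(2), and undo the moves.

Otherwise use the fringe. Make the keepers on its paths free, hold the others, and start all cells at zero. Let $h_i$ be the length of the initial run of ones on $Q_i$. Store $b$ in the lowest $\lfloor\log(|Q_i|+1)\rfloor$ binary digits of the numbers $h_i$. Then $\Psi$ is a sum of integer functions of one or two of the $h_i$. By taking finite differences, it is a constant plus an integer combination of the indicators
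$$[h_i\ge a]\quad\text{and}\quad[h_i\ge a][h_j\ge a'],\qquad i\ne j,\quad a,a'\ge1,$$
with polynomially bounded coefficients. It remains to multiply the weight by one plus $\lambda$ times such an indicator.

The first kind is covered by Lemma 4(2). For the second, take the route joining the two initial segments. If it contains no cell, Lemma 4(2) applies again. Otherwise write $[h_i\ge a]$ into its first cell by Lemma 4(3), and move that bit to its last cell. Apply Lemma 4(2) to the rest of the route, and then undo the moves and the writing.

In both cases Lemma 3 converts the construction into ordinary prediction queries. □

**Lemma 6** *There is a constant $\gamma$, depending only on $\Delta$, such that $\log N\le\gamma(g+1)+2\log k$.*

*Proof:* We may assume $k\ge4$. All implied constants depend only on $\Delta$.

Let $N_0$ be the number of connected sets of $\mathcal H_0$. The ends of each edge of $\mathcal H$ are joined by a walk in $\mathcal H_0$ with interior in $\Lambda$. So a connected set $S$ of $\mathcal H$ becomes connected in $\mathcal H_0$ after some units of $\Lambda$ are added. We can recover $S$ from the result and $S\cap\Lambda$. By Lemma 2,
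$$N\le2^{|\Lambda|}N_0\le 2^{O(g)}N_0.$$

Next we bound the number $d$ of vertices of $\mathcal H_0$ whose degree is not two. Among the vertices of degree at least three, greedily select a fraction at least $1/(\Delta^2+1)$ at pairwise distance at least three. Their stars are disjoint, and so extend to a spanning tree. This tree has at least as many leaves as there are selected vertices, and every vertex of degree one is a leaf. It therefore has at least $d/(\Delta^2+2)$ leaves.

At most $(\Delta+1)\rho$ of these leaves are cells or neighbors of cells. The others, taken as one-vertex paths, form a fringe whose core is the rest of the graph. Any two of them are joined by a chordless path with interior in the core. Hence $d=O(g)$.

Mark all cells, all vertices whose degree is not two, and all neighbors of these vertices. If nothing is marked, mark one vertex. There are $O(g+1)$ marked vertices. The unmarked vertices form $O(g+1)$ paths, which we call *threads*. At most $k^2$ connected sets contain no marked vertex.

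For any other connected set $S$, let its core consist of its marked vertices and the threads wholly contained in it. The core is connected, and there are $2^{O(g+1)}$ possible cores. Fix one. Let $Q_1,\dots,Q_l$ be the threads outside it that are adjacent to it, each oriented to start next to the core.

These threads form a fringe. An unmarked vertex and both its neighbors are keepers of degree two. As $k\ge4$, an unmarked vertex lies in no triangle, so all its shocks have exactly two units. Thus no shock is repeated when two initial segments are joined by a chordless path within the core.

A set $S$ with this core meets each $Q_i$ in an initial and a final segment, possibly empty, and contains nothing else outside the core. The number of such sets is at most
$$\prod_i(|Q_i|+1)^2\le\prod_i2^{4\lfloor\log(|Q_i|+1)\rfloor}\le2^{4g}.$$
Hence $N_0\le k^2+2^{O(g+1)}$, which proves the lemma. □

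### 5.4 The Complexity of Prediction

We use two standard hypotheses. As in [3], we take them in non-uniform form, where an algorithm may receive advice depending on the input size.

- The exponential time hypothesis (ETH) says that 3-SAT on $s$ variables cannot be solved in time $2^{o(s)}$. It implies the same for maximum independent set on $s$ vertices [9].
- The strong hypothesis (SETH) says that for each $\epsilon>0$ there is a $w$ such that $w$-SAT cannot be solved in time $O(2^{(1-\epsilon)s})$ [8].

**Theorem 5** *Consider any sequence of templates with a common bound $\Delta$, having $k_j$ units and dimension $N_j$, such that*
$$\frac{\log N_j}{\log k_j}\to\infty\qquad\text{and}\qquad\frac{\log N_{j+1}}{\log N_j}\to1.$$

1. *If they are panel templates and SETH holds, prediction on them cannot be done in time $N^{1-\epsilon}L^{O(1)}$ for any $\epsilon>0$.*
2. *If they are binary templates and ETH holds, prediction on them cannot be done in time $N^{o(1)}L^{O(1)}$.*

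*Proof:* For (1), given $s$, take as advice the first template with $N_j/k_j\ge2^s$. The two limits give $N_j=2^{s+o(s)}$ and $k_j=2^{o(s)}$. By Theorem 4, the supposed algorithm solves $w$-SAT in randomized time $2^{(1-\epsilon)s+o(s)}$ for every fixed $w$. There are only $2^{s^{O(w)}}$ formulas. So after polynomially many repetitions, one choice of random bits works for all of them, and we include it in the advice.

For (2), take the first template with $\log N_j-2\log k_j\ge\gamma(s+1)$. Then $\log N_j=O(s)$ and $k_j=2^{o(s)}$, and $g\ge s$ by Lemma 6. With the template and its fringe as advice, Lemma 5 solves maximum independent set in time $2^{o(s)}$. □

The first limit says that the dimension grows faster than any polynomial. The second only rules out large gaps in the sequence. When the dimension is polynomial, Theorem 3 gives a polynomial-time algorithm.

For panel templates as in Theorem 5 with $p=o(\log N)$, the upper bound is $N^{1+o(1)}L^{O(1)}$. The optimal exponent of $N$ is then exactly one. This includes all skeletons of bounded treewidth, since they have $p=O(\log k)$.

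### 5.5 An Example

Consider binary units on a path, with one shock for each pair of neighbors. The connected sets are intervals. Let $m[i,j]$ be the probability that units $i,\dots,j$ all equal one, given the shocks not yet eliminated. Given its shocks, the next value of a unit $v\in[i,j]$ is one with probability $a+bx$, where $x$ is its current value. Advancing this unit gives
$$m[i,j]\leftarrow a\,m[i,v-1]\,m[v+1,j]+b\,m[i,j],$$
where empty intervals have value one. The product appears because omitting $v$ makes the two sides independent. Eliminating a shock averages the entries over its two values. These two operations solve the prediction problem with $O(k^2)$ stored numbers.

The table compares three panel templates with one shock per edge. In the last two rows, $N$ is the optimal cost under SETH, up to a factor $N^{o(1)}L^{O(1)}$.

| Skeleton on $k$ units | Largest table in variable elimination, $T\ge2k$ | $N$ |
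|---|---|---|
| Path, two states | $\Omega(2^k)$ | $k(k+1)/2$ |
| Ladder, two states | $\Omega(2^k)$ | $\Theta\big((1+\sqrt2)^{k/2}\big)$ |
| Path, three states | $\Omega(3^k)$ to obtain the last slice | $\Theta(2^k)$ |

For the ladder, a connected set uses the top vertex, the bottom vertex or both vertices of each rung in an interval, and consecutive choices must overlap. The corresponding transfer matrix has largest eigenvalue $1+\sqrt2$.

## 6 Discussion

We have shown that elimination by latent projection can be exponentially faster than variable elimination on ordinary Bayesian networks. In dynamic networks, its cost is governed by the dimension of a bidirected graph model, and conditional lower bounds show that this dimension governs every exact algorithm. It was suggested in [14] that the mixed graph parameterization is optimal in some sense when nothing is assumed about the latent variables. Theorem 5 gives a computational form of this statement for bidirected graphs, and it holds even when the shocks are known and binary.

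Corollary 1 is consistent with the lower bounds of [3], which allow arbitrary potentials. The normalization of probability tables is what makes disconnected patterns factorize. One extra state removes this advantage on every DAG with a single sink. Given factors $\psi_v$ on binary families, scaled to lie in $[0,1/2]$, let $v$ take a third value $\bot$ whenever a parent does. Otherwise let it take $j\in\{0,1\}$ with probability $\psi_v(j,x_{Pa(v)})$, and $\bot$ with the remaining probability. The sink then differs from $\bot$ with probability $\sum_x\prod_v\psi_v$, which is an arbitrary partition function on these families.

Theorem 3 also handles conditioning on part of the last slice, by taking a ratio. By the Markov property, it gives the likelihood of complete slices observed at any collection of times. It does not cover partial evidence scattered through the past.

The lower bounds concern exact probabilities and tables that may vary with time. They are proved for the dynamic networks of Definition 2, and we do not claim that binary width determines the complexity of inference on every DAG.
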